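# Kernelized Bandits with Distributed Strategic Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernelized bandits with distributed biased feedback, an agent chooses actions for a whole population and learns from the reports of sampled users. These users live with the chosen actions, so they have a reason to misreport. We determine the minimax regret of protocols under which honest reporting is optimal, for every kernel on a finite decision set. Without payments, sublinear regret is possible if and only if the convex hull of the kernel features is a *zonoid*, that is, a limit of sums of line segments. This condition fails for every strictly positive definite kernel on three or more actions. For the squared exponential and Matérn kernels, consulting any number of users is then no better than consulting one, up to a constant that survives refinement of the decision set. If each of $n$ users may pay or receive order $\Pi/n$ per round, the minimax regret is $\Theta(T/\sqrt n)$ for zonoids and $\Theta(T/\sqrt n+T/(1+\Pi))$ otherwise. We also find the exact leading constant when the signal is weak. The lower bounds allow unlimited communication, interaction, and computation.

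## 1 Introduction

Kernelized bandits model the sequential optimization of an unknown function in a reproducing kernel Hilbert space (RKHS) [SKKS10]. Li, Zhou, and Ji [LZJ23] introduced a version in which the function $f$ is the average reward of a large population. The agent never observes this average. It samples users, whose local functions are Gaussian process (GP) perturbations of $f$, and asks them for feedback. With $O(T^\alpha)$ users, their algorithm DPBE has regret $\tilde O(T^{1-\alpha/2}+\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximum information gain.

In this model, the people who supply the data also bear the decisions, and they disagree about which decision is best. A customer surveyed about prices will pay those prices. A citizen surveyed about a policy will live under it. DPBE averages the reports, so one participant can move its estimate arbitrarily far by exaggerating. The analysis in [LZJ23] takes reports to be honest and leaves incentives to existing mechanisms.

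We ask whether *any* no-regret protocol can make honesty optimal, and at what cost. Our contributions are the following.

- **A dichotomy.** Truthful no-regret learning without payments is possible exactly when the convex hull $K$ of the features is a zonoid. In that case, truthfulness does not affect the order of the regret.
- **The optimal tradeoff among regret, users, and payments.** We determine the minimax regret up to constants, with no logarithmic gap (Theorem 5.1). If $K$ is not a zonoid, keeping the rate of DPBE requires a payment cap for each participant that is as large as the entire regret.
- **The exact constant.** When the signal is weak, the normalized minimax regret converges to the distance from $K$ to its best inscribed zonoid (Theorem 5.2). Majority voting is then optimal among all truthful protocols.
- **A bound that survives discretization.** For universal kernels, the linear lower bound without payments has a constant that does not deteriorate as actions are added (Theorem 5.3).

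## 2 Related Work

**Kernelized and distributed bandits.** The order $\sqrt{\gamma_TT}$ is now known to be nearly optimal for general kernels with direct feedback [MS26]. Order-optimal distributed algorithms exist for cooperative agents [PSZ24]. In these works and in [LZJ23], reports are honest. Incentive-compatible online learning [FPPV20] concerns experts who want to be selected, whereas our users care about the action itself.

**Strategyproof aggregation.** Gibbard [Gib77] showed that strategyproof rules based on rankings are mixtures of one-voter rules and two-outcome votes. For rules based on utilities, unanimity forces random dictatorship [Hyl80, DPS07], and further rules exist without unanimity [BBS98]. Filos-Ratsikas and Miltersen [FM14] proved that no truthful rule attains a $0.94$ fraction of the optimal welfare at every profile. Closest to our setting, Kleine Buening et al. [KGMK25] proved a worst-case impossibility for strategyproof learning from human feedback. They also gave an approximately strategyproof median method for feature sets that are boxes.

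These impossibility results require good behavior at specially chosen profiles. A learner only has to succeed on typical samples from a Gaussian population, and this is sometimes possible. To our knowledge, neither the boundary of this possibility nor the payments needed beyond it were known.

**Mechanisms and tools that we use.** Our algorithms are built from known parts: issue-by-issue voting [BSZ91, BBS98], and the exponential mechanism [MT07] with the payments of Huang and Kannan [HK12]. The main contribution is the matching lower bounds. They start from the convexity characterization of truthfulness [Roc87]. Their central step is a continuous analogue of McGarvey's construction of electorates with prescribed majorities [McG53]. It draws on plane-wave decompositions and the moment conditions for the Radon transform [Hel99].

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $S$ for the unit sphere, and $dw$ for the uniform probability measure on $S$. The support function of a compact convex set $L$ is $h_L(y)=\max_{a\in L}y\cdot a$. The Hausdorff distance between two such sets is $\max_S|h_L-h_{L'}|$.

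### 3.1 Problem Setting

Let $\mathcal D$ be a finite decision set and $k$ a kernel with $k(x,x)\le1$. Write $k(x,x')=\varphi(x)\cdot\varphi(x')$ with $\varphi:\mathcal D\to\mathbb R^m$, where $m$ is the rank of the kernel matrix. We identify $z\in\mathbb R^m$ with the function $z(x)=z\cdot\varphi(x)$. Its RKHS norm is $|z|$, and $\|z\|_\infty=\max_x|z(x)|\le|z|$. Put
$$K=\operatorname{conv}\varphi(\mathcal D),\qquad \omega=\mathbb E\,h_K(g)\le\sqrt{2\ln|\mathcal D|},\qquad g\sim\mathcal N(0,I).$$
We assume that $K$ is not a single point. The first two assumptions below are those of [LZJ23].

**Assumption 1.** The global function satisfies $|f|\le B$.

**Assumption 2.** The local functions $f_i$ are independent draws from $\mathcal{GP}(f,v^2k)=\mathcal N(f,v^2I)$, with $v>0$. In round $t$, user $i$ observes $f_i(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Assumption 3.** User $i$ knows $f_i$. She maximizes the expectation of $\sum_{t\le T}f_i(x_t)$ minus her payment.

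The regret is $R(T)=\sum_{t\le T}(\max_xf(x)-f(x_t))$.

### 3.2 Learning with Incentives

A protocol recruits at most $n$ users, exchanges messages with them, chooses the actions, and sets payments of either sign. All of this may be randomized and adaptive. It also prescribes an *honest* strategy, which may use a user's function, observations, and received messages. All maps are measurable.

**Definition 3.1.** A protocol is *truthful* if, at every profile $z=(z_1,\dots,z_n)$ of local functions, no user gains in expectation by deviating while the others are honest. It has *budget* $\Pi\ge0$ if the expected payment per round $p_i(z)$ under honest play satisfies
$$|p_i(z)|\le\frac{\Pi}{n}\Big(1+\frac{\|z_i\|_\infty^2}{v^2}\Big)\quad\text{for all }i\text{ and }z.\tag{1}$$

Thus a typical user pays at most order $\Pi/n$ per round, and a user with large stakes may be charged more. The case $\Pi=0$ covers protocols without money. We study
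$$R^*(T,n,\Pi)=\inf\ \sup_{|f|\le B}\mathbb E[R(T)],$$
where the infimum is over truthful protocols with $n$ users and budget $\Pi$.

### 3.3 Zonoids

A compact convex set $Z$ is a *zonoid* if
$$h_Z(y)=y\cdot z_0+\int_S|y\cdot w|\,\rho(dw)\tag{2}$$
for a point $z_0$ and a finite nonnegative measure $\rho$. We use the following standard facts [Sch14, §1.8 and §3.5].

- Zonoids are centrally symmetric, and Hausdorff limits of zonoids are zonoids.
- A polytope is a zonoid if and only if all its two-dimensional faces are centrally symmetric. It is then a finite sum of segments.
- Every bounded sequence of compact convex sets has a convergent subsequence (Blaschke's theorem).

Consequently, the minimum
$$\zeta(K)=\min_{Z\subseteq K,\ Z\text{ a zonoid}}\ \max_{y\in S}\big(h_K(y)-h_Z(y)\big)$$
is attained, and it vanishes exactly when $K$ is a zonoid.

## 4 Algorithm Design

### 4.1 New Challenges and Main Ideas

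**(i) How to make exaggeration useless?** Ask each user only whether she wants the outcome moved along $w$ or along $-w$. A sincere answer is optimal. Since the bias is symmetric, a large majority reveals the sign of $w\cdot f$.

**(ii) How to combine many votes?** If the votes are applied separately, every combination of their results must be feasible. These combinations generate a zonoid inside $K$, so we lose $B\zeta(K)$ per round. Payments remove this restriction, because they let the agent average the reports and charge each user for her influence.

**(iii) Why can no other protocol do better?** A protocol might exploit the fact that the majorities of a Gaussian population never form cycles. We rule this out in three steps. First, after a slight averaging over rotations, the expected outcome is an integral over directions $w$, and each contribution depends only on the projection of the population onto $w$. Second, a small heavy-tailed component in the population lets us prescribe these projections almost independently, so a whole zonoid of outcomes must be nearly feasible. Third, this component can be created by rescaling users' functions, to which a truthful protocol can respond only as much as its payments allow.

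### 4.2 Directional Majority and Priced Softmax

**Algorithm 1: Directional Majority (DM).**

1. Choose a zonoid $Z\subseteq K$ attaining $\zeta(K)$, with representation (2).
2. Collect reports $z_1,\dots,z_n$ and compute
$$M=z_0+\int_Sw\,\operatorname{sgn}\Big(\sum_i\operatorname{sgn}(w\cdot z_i)\Big)\rho(dw).$$
3. Play a lottery over $\mathcal D$ whose mean feature is $M$.

Step 3 is possible because $y\cdot M\le h_Z(y)$ for all $y$, so that $M\in Z\subseteq K$.

**Algorithm 2: Priced Softmax (PS).**

1. Set $\tau=v^2/(2\Pi)$ and $W(y)=\tau\ln\sum_xe^{y(x)/\tau}$.
2. Collect reports with average $\bar z$. Play $x$ with probability proportional to $e^{\bar z(x)/\tau}$, so that the mean feature is $M=\nabla W(\bar z)$.
3. Charge user $i$ the amount $p_i=z_i\cdot M-n[W(\bar z)-W(\bar z-z_i/n)]$ per round.

**Lemma 4.1.** *DM is truthful without payments, and PS is truthful with budget $\Pi$. Suppose the reports are i.i.d. $\mathcal N(f,\Sigma)$ with $|f|\le B$ and $0\prec\Sigma\preceq v^2I$. Then the expected regret per round is at most*
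$$B\zeta(K)+\frac{3v\omega}{\sqrt n}\quad\text{for DM},\qquad \frac{v\omega}{\sqrt n}+\frac{v^2\ln|\mathcal D|}{2\Pi}\quad\text{for PS}.$$
*Playing one user's favorite action is truthful without payments and has regret at most $v\omega$ per round.*

The proof is in Appendix A.

**Remark 4.2 (Users who must learn their own functions).** The algorithms also work for users who know only their observations and hold independent priors $\mathcal{GP}(0,v^2k)$. First play each action $j$ times, and then ask for posterior means. Payoffs are linear, so sincere reports remain optimal. Let $V=j\sum_x\varphi(x)\varphi(x)^\top$ and $A=V(V+\sigma^2v^{-2}I)^{-1}$. The reports are i.i.d. $\mathcal N(Af,v^2A)$, so Lemma 4.1 applies to $Af$. Returning to $f$ costs at most $2|f-Af|=O(1/j)$ per round. With $j=\lceil\sqrt T\rceil$ and the other parameters fixed, the total additional regret is $O(\sqrt T)$.

## 5 Main Results

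Our main theorem shows that these algorithms cannot be improved in order.

**Theorem 5.1 (Minimax regret).** *Under Assumptions 1–3, for all $T,n\ge1$, $B,v>0$, and $\Pi\ge0$,*
$$R^*(T,n,\Pi)\asymp\begin{cases}T\min\Big\{B,\ \dfrac v{\sqrt n}\Big\}&\text{if }K\text{ is a zonoid},\\[3mm] T\min\Big\{B,\ \dfrac v{\sqrt n}+\dfrac{v^2}{v+\Pi}\Big\}&\text{otherwise}.\end{cases}$$
*The implied constants depend only on $k$ and $\mathcal D$. In particular, truthful protocols without payments can achieve regret $o(T)$, for some choice of $n=n(T)$, if and only if $K$ is a zonoid.*

The proof is in Appendix C.

**Remark (Which kernels qualify?).** The hull $K$ is a zonoid when there are two actions, and for the linear kernel on a product grid. Symmetry is not sufficient: the linear kernel on $\{\pm e_1,\pm e_2,\pm e_3\}$ gives triangular faces. A strictly positive definite kernel on three or more actions gives a simplex of dimension at least two, which is never a zonoid.

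**Remark (The cost of the DPBE rate).** Fix $k,\mathcal D,B,v$ with $K$ not a zonoid, and let $n=\lceil T^\alpha\rceil$. Regret $O(T^{1-\alpha/2})$ is truthfully attainable if and only if $\Pi=\Omega(T^{\alpha/2})$. Over the horizon, each participant's cap must therefore be of order at least $T\Pi/n=\Omega(T^{1-\alpha/2})$.

Next we identify the leading constant when the population average is small compared with the disagreement among users.

**Theorem 5.2 (Exact constant).** *Fix $k$ and $\mathcal D$. Along any sequence of parameters with $B(v+\Pi)/v^2\to0$ and $B\sqrt n/v\to\infty$,*
$$\frac{R^*(T,n,\Pi)}{BT}\longrightarrow\zeta(K).$$

The proof is also in Appendix C.

**Remark (Independent arms).** For $m$ independent arms, $K$ is the probability simplex. If $Z\subseteq K$ has center $z_0$, then $z\le2z_0$ coordinatewise for all $z\in Z$. Some coordinate of $z_0$ is at most $1/m$, so $\zeta(K)\ge1-2/m$. Uniformly random play already has regret at most $BT$. In this regime, truthful learning therefore gains almost nothing, although honest samples would give regret $o(BT)$.

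The constants in Theorem 5.1 depend on $\mathcal D$. Without payments, this dependence can be removed. A continuous kernel on a compact metric space $\mathcal X$ is *universal* if its RKHS is dense in $C(\mathcal X)$. The squared exponential and Matérn kernels on $[0,1]^d$ are universal [MXZ06].

**Theorem 5.3 (Universal kernels).** *Let $k$ be universal on $\mathcal X$, and fix three distinct points of $\mathcal X$. There is $c>0$, depending only on $k$ and these points, such that*
$$R^*(T,n,0)\ge c\,T\min\{B,v\}$$
*for every finite $\mathcal D\subseteq\mathcal X$ containing the three points and all $T,n,B,v$.*

The proof is in Appendix D.

**Remark (One user is enough).** Squared exponential and Matérn processes have continuous paths on $[0,1]^d$, so $\omega$ is bounded uniformly in $\mathcal D$. A fixed action has regret at most $2BT$, and one user's favorite has regret at most $v\omega T$. The better of the two matches Theorem 5.3.

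## 6 Conclusion

The geometry of the kernel features decides whether a population can be learned from self-interested reports. On zonoids, voting achieves the optimal rate without money. On all other feature hulls, regret is linear unless the payment budget grows, and Theorem 5.1 gives the exact order of the tradeoff.

**Future work.** Our lower bounds concern exact truthfulness at every profile, for users who know their own functions. They do not cover approximate truthfulness, such as that implied by differential privacy [MT07], or equilibria under one fixed prior. We also leave open whether the payment bound holds uniformly in $\mathcal D$, and whether it holds when (1) is replaced by a cap on the sum of the payments.

## Appendix A. Useful Definitions and Useful Results

We identify absolutely continuous measures with their densities. Let $\Gamma_f=\mathcal N(f,I)$ and $\Gamma=\Gamma_0$. Let $D_\lambda\mu$ be the image of $\mu$ under $a\mapsto\lambda a$.

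For a bounded measurable $N:(\mathbb R^\ell)^n\to\mathbb R^\ell$, put $\Lambda_N(P)=\int N\,dP^{\otimes n}$. We call $N$ *curl-free* if, in the sense of distributions,
$$\partial N^\alpha/\partial a_i^\beta=\partial N^\beta/\partial a_i^\alpha$$
for every user $i$ and all coordinates $\alpha,\beta$.

Given a protocol, let $M(z)\in K$ be the expectation of $T^{-1}\sum_t\varphi(x_t)$ under honest play at profile $z$. We draw all $n$ users in advance, whether or not they are recruited. Then
$$\mathbb E[R(T)]/T=h_K(f)-f\cdot\Lambda_M\big(\mathcal N(f,v^2I)\big).\tag{3}$$
We write $\bar R$ for the supremum of (3) over $|f|\le B$.

**Lemma A.1.** *For a truthful protocol, $U_i(z)=z_i\cdot M(z)-p_i(z)$ is convex and 1-Lipschitz in $z_i$, with subgradient $M(z)$. In particular, $M$ is curl-free.*

*Proof.* A user with function $z_i$ can imitate one with function $z_i'$ by adding $(z_i'-z_i)(x_t)$ to her observations and following the honest strategy of $z_i'$. Hence
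$$U_i(z)=\max_{z_i'}\big[z_i\cdot M(z_i',z_{-i})-p_i(z_i',z_{-i})\big],$$
and the maximum is attained at $z_i'=z_i$. This gives the first claim. For each $z_{-i}$, it follows that $M$ is the weak gradient of $U_i$ in $z_i$. Fubini's theorem gives the second claim. ∎

**Lemma A.2.** *Every protocol has $\bar R\ge\frac14\operatorname{diam}(K)\min\{B,v/(2\sqrt n)\}$.*

*Proof.* Choose $y\in S$ with $h_K(y)+h_K(-y)=\operatorname{diam}K$, and let $\delta$ be the minimum in the statement. By Pinsker's inequality, the laws of the profile under $f=\pm\delta y$ have total variation distance at most $\sqrt n\,\delta/v\le1/2$. The variable $y\cdot M$ lies in an interval of length $\operatorname{diam}K$. So the two values of (3) sum to at least $\delta\operatorname{diam}(K)/2$. ∎

**Proof of Lemma 4.1.** *DM.* A user's payoff is a constant plus an integral over $w$. A sincere vote maximizes the integrand for each $w$, so DM is truthful.

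Put $t=|w\cdot f|/v$ and suppose $t>0$. Each vote on $w$ is correct with probability at least $\Phi(t)$, where $\Phi$ is the standard normal distribution function. For independent standard normals $g_1,g_2$,
$$4\Phi(t)\Phi(-t)=\mathbb P(\max\{|g_1|,|g_2|\}>t)\le\mathbb P(g_1^2+g_2^2>t^2)=e^{-t^2/2}.$$
By the Chernoff bound, the majority is wrong or tied with probability at most $(4\Phi(t)\Phi(-t))^{n/2}\le e^{-nt^2/4}$. Therefore
$$\mathbb E[h_Z(f)-f\cdot M]\le\rho(S)\max_{t\ge0}2vte^{-nt^2/4}\le2v\rho(S)/\sqrt n.$$
Finally, $\sqrt{2/\pi}\,\rho(S)=\mathbb Eh_Z(g)\le\omega$ and $h_K(f)-h_Z(f)\le B\zeta(K)$.

*PS.* Up to a term independent of her report, a user with function $z^*$ who reports $z_i$ receives
$$nW(\bar z)+(z^*-z_i)\cdot\nabla W(\bar z)\le nW\big(\bar z+(z^*-z_i)/n\big),$$
by convexity. The right side is her honest payoff, up to the same term. The second derivative of $W$ in direction $z$ is a variance of $z(x)$ divided by $\tau$. Taylor's theorem thus gives $0\le p_i\le\|z_i\|_\infty^2/(2n\tau)$, which implies (1).

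The entropy of the lottery is at most $\ln|\mathcal D|$, so $\bar z\cdot M\ge h_K(\bar z)-\tau\ln|\mathcal D|$. For an optimal action $x^*$, it follows that
$$f(x^*)-f\cdot M\le(f-\bar z)(x^*)+\tau\ln|\mathcal D|+h_K(\bar z-f).$$
The first term has mean zero. The last has mean at most $v\omega/\sqrt n$, by Jensen's inequality and $\Sigma\preceq v^2I$. The same calculation with $n=1$ and $\tau=0$ covers one user's favorite action, which she has no reason to misreport. ∎

## Appendix B. Curl-Free Rules Are Confined to Zonoids

Work in $\mathbb R^\ell$. For $q\in\{1,2\}$, define the heavy-tailed probability density
$$H_q=\int_1^\infty D_\lambda\Gamma\ q\lambda^{-q-1}\,d\lambda.$$
Restricting the integral to $1+|a|\le\lambda\le2(1+|a|)$ shows that $H_q(a)\ge c_\ell(1+|a|)^{-\ell-q}$. For $\epsilon\in(0,1]$, put
$$\nu_{1,f}=\Gamma_f-\Gamma,\qquad \nu_{2,f}=2\nu_{1,f}-D_2\nu_{1,f},$$
$$P_*=(1-\epsilon)\Gamma+\epsilon H_q,\qquad P_f=P_*+\nu_{q,f}.$$
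Appendices C and D show that truthful protocols respond to $P_f$ almost as they do to $\Gamma_f$. Here we bound their performance on $P_f$.

**Theorem B.1.** *For $\ell\ge2$ and $\eta\in(0,1)$, there is $c=c(\ell,\eta)\in(0,1]$ with the following property. Let $q\in\{1,2\}$, $\epsilon\in(0,1]$, and $0<\delta\le c\epsilon$. Then $P_f$ is a probability density whenever $|f|=\delta$. Moreover, let $n$ be arbitrary, let $N$ be curl-free with values in a compact convex subset $L$ of the unit ball, and put*
$$\Delta=\max_{y\in S}\big[h_L(y)-y\cdot\Lambda_N(P_{\delta y})\big]\ge0.$$
*Then some zonoid $Z$ satisfies $h_L-\Delta-\eta\le h_Z\le h_L+\eta$ on $S$.*

*Proof.* Write $\Lambda=\Lambda_N$ and $\hat\mu(\xi)=\int e^{\mathrm i\xi\cdot a}\mu(a)\,da$.

**1) Populations with prescribed projections.** Let
$$u_1(r,t)=e^{-r^2/2}(e^{\mathrm irt}-1),\qquad u_2(r,t)=2u_1(r,t)-u_1(2r,t).$$
Then $\hat\nu_{q,f}(rw)=u_q(r,w\cdot f)$ for $w\in S$. The function $u_q$ vanishes at $t=0$ and vanishes to order $q$ at $r=0$. Hence $u_q=r^qt\,\tilde u_q$, where $\tilde u_q$ is smooth and all its derivatives decay rapidly in $r$, uniformly for $|t|\le1$.

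Fix a smooth even $b_0$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $J\ge2$, put $b(r)=b_0(r/J)-b_0(Jr)$. Then $|b^{(j)}(r)|\le C_j'|r|^{-j}$, uniformly in $J$.

For a smooth odd $s:S\to\mathbb R$, define $\mu[s]$ by
$$\widehat{\mu[s]}(rw)=b(r)\,u_q(r,s(w)),\qquad r\in\mathbb R,\ w\in S.\tag{4}$$
This is consistent because $u_q(-r,-t)=u_q(r,t)$. It defines a Schwartz function of integral zero, which is real because $u_q(-r,t)=\overline{u_q(r,t)}$.

Let $\|s\|$ denote the $C^{\ell+3}$ norm, and suppose $\|s\|\le1$. The product and chain rules give
$$|\partial^\alpha\widehat{\mu[s]}(\xi)|\le C\|s\|\,|\xi|^{q-|\alpha|}(1+|\xi|)^{-\ell-3},\qquad|\alpha|\le\ell+3.$$
Split $\widehat{\mu[s]}$ smoothly into pieces supported on $|\xi|\asymp2^j$, $j\in\mathbb Z$. Integrating by parts zero or $\ell+3$ times bounds the inverse transform of the $j$th piece at $a$ by
$$C\|s\|\,2^{j(\ell+q)}\big(1+2^j(1+|a|)\big)^{-\ell-3}.$$
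Since $q<3$, the sum over $j$ is at most $C\|s\|(1+|a|)^{-\ell-q}$. Thus
$$|\mu[s]|\le C_1\|s\|H_q,\tag{5}$$
where $C_1\ge1$ depends only on $\ell$, and in particular not on $J$.

Call $s$ *admissible* if $\|s\|\le\epsilon/C_1$. Since $H_q$ is radial, (5) shows that $P_*+\mu[s\circ Q^\top]$ is then a probability density for every orthogonal $Q$.

For small $c$, the function $s_f(w)=w\cdot f$ is admissible when $|f|=\delta$. As $J\to\infty$, Fourier inversion gives $\mu[s_f]\to\nu_{q,f}$ pointwise. By (5), the convergence also holds in $L^1$, so $P_f$ is a probability density. The $L^1$ error is the same for all $|f|=\delta$, and $|\Lambda(P)-\Lambda(P')|\le n\|P-P'\|_1$ for probability densities. We can therefore fix $J$ so that
$$|\Lambda(P_*+\mu[s_f])-\Lambda(P_f)|\le\eta/2\qquad(|f|=\delta).\tag{6}$$
This $J$ depends on $n$, but none of the constants below depends on $J$.

**2) The outcome is additive over directions.** Choose a polynomial probability density $\chi$ on the orthogonal group with
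$$\int\|Q-I\|\,\chi(Q)\,dQ\le\eta/2.\tag{7}$$
A normalized high power of $\ell+\operatorname{tr}Q$ will do.

The operator $F\mapsto\int F(Q^\top\cdot)\chi(Q)\,dQ$ preserves each space of spherical harmonics. These spaces are inequivalent irreducible representations, and $\chi$ is a finite sum of matrix coefficients. By Schur orthogonality, the operator annihilates all but finitely many of them. Hence
$$\int F(Q^\top w)\chi(Q)\,dQ=\int_SY(w,w')F(w')\,dw'\tag{8}$$
for a polynomial $Y$ whose degree $d_0$ depends only on $\ell$ and $\eta$. Define
$$\bar\Lambda[s]=\int Q^\top\Lambda\big(P_*+\mu[s\circ Q^\top]\big)\chi(Q)\,dQ.$$
We claim that for all smooth odd $s$,
$$\bar\Lambda[s]=\Lambda(P_*)+\int_Sw\,G(w,s(w))\,dw.\tag{9}$$
Here $G$ is real, continuous, and independent of $s$. Each $G(\cdot,t)$ is a polynomial of degree at most $d_0$, and $G(\cdot,0)=0$.

To prove this, expand
$$\Lambda(P_*+\mu)=\Lambda(P_*)+\sum_{\emptyset\ne E\subseteq[n]}\int N_E\,d\mu^{\otimes E},$$
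where $N_E$ is obtained by integrating the other arguments of $N$ against $P_*$. Each $N_E$ is bounded and curl-free.

Fix $E$ and number its elements from 1. Let $\Theta$ be the vector-valued tempered distribution with $\int N_E\,F=\langle\Theta,\hat F\rangle$ for Schwartz $F$. Being curl-free means that
$$\xi_i^\beta\,\Theta^\alpha=\xi_i^\alpha\,\Theta^\beta\quad\text{for all }i,\alpha,\beta.\tag{10}$$
Multiply $\Theta$ by a smooth cutoff that has compact support in $\{\xi_1\ne0\}$ and equals 1 near the support of $\prod_ib(|\xi_i|)$. This preserves (10) and all pairings with $\widehat{\mu[s]}^{\otimes E}$.

On $\{\xi_1\neq0\}$, put $w=\xi_1/|\xi_1|$, $r_i=w\cdot\xi_i$, and $\Theta_0=w\cdot\Theta$. Contracting (10) with $w$, first for $i=1$ and then for general $i$, gives
$$\Theta=w\,\Theta_0,\qquad(\xi_i-r_iw)\,\Theta_0=0.$$
For smooth $F$, the fundamental theorem of calculus gives
$$F\big((\xi_i)_i\big)-F\big((r_iw)_i\big)=\sum_i(\xi_i-r_iw)\cdot F_i(\xi),$$
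with $F_i$ smooth on $\{\xi_1\ne0\}$. So each $\xi_i$ may be replaced by $r_iw$ when pairing with $\Theta_0$. By (4),
$$\int N_E\,d\mu[s]^{\otimes E}=\big\langle\Theta_0,\ w\,\Psi(r,s(w))\big\rangle,\qquad\Psi(r,t)=\prod_ib(r_i)u_q(r_i,t).$$

Now replace $s$ by $s\circ Q^\top$, multiply by $Q^\top$, and apply (8) to $F(w)=w\Psi(r,s(w))$. The contribution of $E$ to $\bar\Lambda[s]$ is
$$\int_Sw'\,G_E(w',s(w'))\,dw',\qquad G_E(w',t)=\big\langle\Theta_0,\ Y(w,w')\Psi(r,t)\big\rangle.$$
The integrals commute with the pairing because $\Theta_0$ has compact support and the integrands are smooth. Taking $G=\operatorname{Re}\sum_EG_E$ proves (9).

Since $s$ is odd, replacing $G(w,t)$ by $\frac12(G(w,t)-G(-w,-t))$ does not change (9). We may thus assume that $G(-w,-t)=-G(w,t)$.

**3) The zonoid.** Define $Z$ by
$$h_Z(y)=y\cdot\Lambda(P_*)+\int_S\max_{|t|\le\delta}\,(y\cdot w)G(w,t)\,dw.$$
Let $G_0(w)$ and $G_1(w)$ be the midpoint and half-length of the interval $G(w,[-\delta,\delta])$. The integrand equals $(y\cdot w)G_0(w)+|y\cdot w|G_1(w)$, so $Z$ is a zonoid.

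Fix $y\in S$. Apply (9) to $s_{\delta y}$, and note that $s_{\delta y}\circ Q^\top=s_{\delta Qy}$. Using (6), the definition of $\Delta$, and (7), we get
$$h_Z(y)\ge y\cdot\bar\Lambda[s_{\delta y}]\ge\int h_L(Qy)\chi(Q)\,dQ-\Delta-\eta/2\ge h_L(y)-\Delta-\eta.$$

**4) The zonoid is nearly feasible.** Let $\bar G=\max\{|G(w,t)|:w\in S,\ |t|\le\delta\}$, which is finite. Since $G(w,0)=0$, we have $2G_1(w)\ge|G(w,t)|$ for $|t|\le\delta$. Also, $\int_Sh_Z$ is a positive dimensional constant times $\int_SG_1$. All norms on polynomials of degree at most $d_0$ on $S$ are equivalent. Hence there is $C_2=C_2(\ell,\eta)$ such that
$$G(\cdot,t)\text{ is }C_2\bar G\text{-Lipschitz for }|t|\le\delta,\qquad \bar G\le C_2\int_Sh_Z.\tag{11}$$

Put $C_3=2C_2+4$ and $\theta=\eta/(8C_2C_3)$. Choose finitely many closed sets $S_j\subset S$ of diameter at most $\theta$, such that the sets $\pm S_j$ are pairwise disjoint and cover all but measure $\theta$ of $S$. Choose points $w_j\in S_j$. Choose smooth odd functions $\phi_j$ with disjoint supports, $|\phi_j|\le1$, and $\phi_j=1$ on $S_j$. All these choices depend only on $\ell$ and $\eta$. We finally take $c$ small enough that $\sum_jt_j\phi_j$ is admissible whenever all $|t_j|\le c\epsilon$.

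Given $y\in S$, let $t_j$ maximize $(y\cdot w_j)G(w_j,t)$ over $|t|\le\delta$, and put $s=\sum_jt_j\phi_j$. On $S_j$, the value $(y\cdot w)G(w,s(w))$ is within $2(C_2+1)\bar G\theta$ of the maximum over $t$, by (11). The symmetry of $G$ gives the same on $-S_j$. On the uncovered set, the loss is at most $2\bar G$. Therefore
$$h_Z(y)\le y\cdot\bar\Lambda[s]+C_3\bar G\theta.$$
Since $s$ is admissible, each $\Lambda(P_*+\mu[s\circ Q^\top])$ lies in $L$. With (7), this gives
$$h_Z(y)\le h_L(y)+\eta/2+C_3\bar G\theta.\tag{12}$$

Integrating (12) and using (11) yields $\bar G\le2C_2+\bar G/8$. Thus $\bar G\le4C_2$, whatever $n$ and $N$ are. Substituting this into (12) gives $h_Z\le h_L+\eta$. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.2

Fix a truthful protocol with budget $\Pi$. In this appendix and the next, we replace $M(z)$ by $M(vz)$ and $p_i(z)$ by $p_i(vz)/v$. Lemma A.1 still holds. Conditions (1) and (3) give
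$$|p_i(z)|\le\frac{\Pi}{vn}(1+|z_i|^2),\qquad h_K(f)-f\cdot\Lambda_M(\Gamma_f)\le\frac{\bar R}v\quad\text{for }|f|\le\frac Bv.\tag{13}$$

**Lemma C.1 (Response to rescaling).** *For every $i$, $z_{-i}$, $\lambda\ge1$, and Schwartz function $\mu$,*
$$\Big|\int M(z_i,z_{-i})\,(D_\lambda\mu-\mu)(dz_i)\Big|\le\frac{\Pi(\lambda-1)}{vn}\int(1+|a|^2)|\nabla\mu(a)|\,da.$$

*Proof.* Suppress $z_{-i}$. For fixed $a$, the function $t\mapsto U_i(ta)$ is Lipschitz, with derivative $a\cdot M(ta)$ almost everywhere. Hence
$$\frac d{dt}\,\frac{U_i(ta)}t=\frac{p_i(ta)}{t^2}\quad\text{for almost every }t\geq 1.$$
By (13),
$$\Big|\frac{U_i(\lambda a)}\lambda-U_i(a)\Big|\le\frac{\Pi(\lambda-1)}{vn}(1+|a|^2).$$
The function inside the absolute value has weak gradient $M(\lambda a)-M(a)$. Integrating this gradient by parts against $\mu$ proves the lemma. ∎

Suppose $m\ge2$ and fix $\eta\in(0,1)$. We apply Theorem B.1 with $\ell=m$, $N=M$, $L=K$, and $q=2$. For $|f|=\delta\le c\epsilon$,
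$$P_f-\Gamma_f=\epsilon\int_1^\infty(D_\lambda\Gamma-\Gamma)\,2\lambda^{-3}d\lambda-(D_2\nu_{1,f}-\nu_{1,f}).$$
We have $\int_1^\infty(\lambda-1)2\lambda^{-3}d\lambda=1$. Since $|f|\le1$, we also have $\int(1+|a|^2)|\nabla\nu_{1,f}|\le C|f|\le C\epsilon$, with $C$ depending only on $m$.

By Lemma C.1, changing one user's law from $\Gamma_f$ to $P_f$ changes the expected outcome by at most $C_4\epsilon\Pi/(vn)$, where $C_4=C_4(m)$. Changing the users one at a time gives
$$|\Lambda_M(P_f)-\Lambda_M(\Gamma_f)|\le C_4\epsilon\Pi/v.$$

Choose
$$\epsilon=\frac{\eta}{1+C_4\Pi/v},\qquad\delta=\min\{B/v,\ c\epsilon\}.$$
Then (13) gives $\Delta\le\bar R/(v\delta)+\eta$. So some zonoid $Z$ satisfies
$$h_K-\frac{\bar R}{v\delta}-2\eta\le h_Z\le h_K+\eta\quad\text{on }S.\tag{14}$$

**Proof of Theorem 5.1.** *Upper bounds.* A fixed action has regret at most $2BT$. If $K$ is a zonoid, use DM. Otherwise, use one user's favorite action when $\Pi\le v$, and PS when $\Pi>v$. Lemma 4.1 gives the stated orders.

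*Lower bounds.* Lemma A.2 settles the zonoid case. Otherwise $m\ge2$, and $K$ has Hausdorff distance $\kappa\in(0,1]$ from the set of zonoids. Take $\eta=\kappa/4$ in (14). Then $\kappa\le\bar R/(v\delta)+\kappa/2$, so
$$\bar R\ge\frac{\kappa v\delta}2\ge c'\min\Big\{B,\frac{v^2}{v+\Pi}\Big\},$$
where $c'>0$ depends only on $m$ and $\kappa$. Averaging this bound with Lemma A.2 completes the proof. ∎

**Proof of Theorem 5.2.** DM gives $R^*/(BT)\le\zeta(K)+3v\omega/(B\sqrt n)$, which tends to $\zeta(K)$. If $m=1$, then $\zeta(K)=0$ and we are done.

Otherwise, let $r_0$ be any limit point of $R^*/(BT)$. For fixed $\eta$, the condition $B(v+\Pi)/v^2\to0$ ensures that eventually $\delta=B/v$. Applying (14) to nearly optimal protocols gives a zonoid $Z_\eta$ with
$$h_K-r_0-3\eta\le h_{Z_\eta}\le h_K+\eta\quad\text{on }S.$$
Let $\eta\to0$ and pass to a convergent subsequence. The limit is a zonoid $Z\subseteq K$ with $h_K-h_Z\le r_0$ on $S$. Hence $r_0\ge\zeta(K)$. ∎

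## Appendix D. Proof of Theorem 5.3

We will apply Theorem B.1 in dimension two, however large $m$ is. This requires heavy tails in just two coordinates, which rescaling cannot produce. Instead we show that, without payments, users with opposite functions cancel apart from their separate one-user effects. The property resembles Young's cancellation axiom [You74].

**Lemma D.1 (Cancellation).** *Let $\Pi=0$. Let $P,P',P_0,P_1$ be probability densities on $\mathbb R^m$, with $P_0,P_1$ even and $P'-P=\epsilon(P_1-P_0)$. Then*
$$\Lambda_M(P')-\Lambda_M(P)=\epsilon\big(\Lambda_M(P_1)-\Lambda_M(P_0)\big).$$

*Proof.* Let $\mathcal M(a)=\mathbb E\,M(a_1+g_1,\dots,a_n+g_n)$, with independent standard Gaussians $g_i$. For $j\in\mathbb Z_{\ge0}^n$, put
$$X_j=\nabla_1^{j_1}\cdots\nabla_n^{j_n}\mathcal M(0).$$
The entries of these tensors are the Hermite coefficients of $M$, up to normalization. Because $\mathcal M$ is curl-free, the output index of $X_j$ can be exchanged with any derivative index. Thus $X_j$ is fully symmetric, and its trace does not depend on which two indices are contracted.

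By Lemma C.1 with $\Pi=0$, the expectation defining $\mathcal M$ is unchanged if $a_i+g_i$ is multiplied by $\lambda\ge1$. Differentiating at $\lambda=1$ and using the heat equation gives
$$(a_i\cdot\nabla_i+\nabla_i\cdot\nabla_i)\mathcal M=0.$$
Let $e_i$ be the $i$th unit multi-index. Differentiating this identity at $0$ gives $\operatorname{tr}X_{j+2e_i}=-j_iX_j$. For $l\ne i$, computing $\operatorname{tr}X_{j+2e_i+2e_l}$ in both ways yields
$$j_iX_{j+2e_l}=j_lX_{j+2e_i}.$$

Suppose that $j_i\ge2$ is even and $j_l\ge1$. Applying the last identity to $j-2e_i$ gives
$$j_lX_j=(j_i-2)X_{j-2e_i+2e_l}.$$
By induction on $j_i$, starting at $j_i=2$, we obtain $X_j=0$.

Now let $M=\sum_{E\subseteq[n]}M_E$ be the Hoeffding decomposition under $\Gamma^{\otimes n}$. Each $M_E$ is bounded and consists of the Hermite terms with $\{i:j_i\ge1\}=E$. For $|E|\ge2$, we have shown that $M_E$ is odd in each of its arguments, almost everywhere. Such terms have equal expectations under $P$ and $P'$, and zero expectation under $P_0$ and $P_1$. Both sides of the claim therefore equal $\epsilon\sum_i\int M_{\{i\}}\,d(P_1-P_0)$. ∎

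**Proof of Theorem 5.3.**

**1) A nearly triangular image of $K$.** Fix a nondegenerate triangle in the disc of radius $1/2$ about the origin. It is not centrally symmetric, so its distance $2\kappa$ from the zonoids is positive. Since $\{0\}$ is a zonoid, $2\kappa\le1/2$.

A partition of unity gives a continuous map from $\mathcal X$ into the triangle that sends the three given points to its vertices. By universality, this map is uniformly within $\kappa$ of some $\psi=(\psi_1,\psi_2)$ with components in the RKHS. Put $B_\psi^2=\|\psi_1\|_k^2+\|\psi_2\|_k^2$. Neither $\kappa$ nor $B_\psi$ depends on $\mathcal D$.

The set $L=\operatorname{conv}\psi(\mathcal D)$ lies in the unit disc and has distance at least $\kappa$ from every zonoid. Restriction to $\mathcal D$ does not increase RKHS norms. Hence
$$\iota:\mathbb R^2\to\mathbb R^m,\qquad \iota a=(a\cdot\psi)|_{\mathcal D}/B_\psi,$$
is a contraction, and $B_\psi\iota^\top K=L$.

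**2) Reduction to the plane.** Let $g_i'\sim\mathcal N(0,I-\iota\iota^\top)$ be independent, and define
$$N(a_1,\dots,a_n)=B_\psi\,\iota^\top\mathbb E\,M(\iota a_1+g_1',\dots,\iota a_n+g_n')\in L.$$
For fixed $g'$ and $a_{-i}$, the vector $\iota^\top M$ is a subgradient of the convex function $a_i\mapsto U_i$. So $N$ is curl-free.

For a density $P$ on $\mathbb R^2$, let $P^\uparrow$ be the law of $\iota a+g_1'$ with $a\sim P$. Then
$$\Lambda_N(P)=B_\psi\iota^\top\Lambda_M(P^\uparrow),\qquad\Gamma_f^\uparrow=\Gamma_{\iota f}.$$
The map $P\mapsto P^\uparrow$ is linear and preserves evenness. Moreover, $P\ll\Gamma$ implies $P^\uparrow\ll\Gamma^\uparrow$, so $P^\uparrow$ has a density. Thus the conclusion of Lemma D.1 also holds for $N$.

**3) The regret bound.** Apply Theorem B.1 with $\ell=2$, $q=1$, $\eta=\epsilon=\kappa/6$, and $\delta=\min\{B/v,c\epsilon\}$. Here $P_f-\Gamma_f=\epsilon(H_1-\Gamma)$, so cancellation gives
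$$|\Lambda_N(P_f)-\Lambda_N(\Gamma_f)|\le2\epsilon.$$
Applying (13) to $\delta\iota y$ gives
$$h_L(y)-y\cdot\Lambda_N(\Gamma_{\delta y})\le B_\psi\bar R/(v\delta)\qquad(y\in S).$$
The zonoid of Theorem B.1 is within distance $\Delta+\eta$ of $L$. Therefore
$$\kappa\le\Delta+\eta\le\frac{B_\psi\bar R}{v\delta}+\frac\kappa2,\qquad\text{so}\qquad\bar R\ge\frac{\kappa}{2B_\psi}\min\{B,\ c\epsilon v\}.$$
All constants are independent of $\mathcal D$, $n$, and $T$. ∎
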